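# A semicircle law for the number of principal components learned by a linear autoencoder

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight-tied linear autoencoder trained on rank-deficient data can be trapped in the null space of the data. In the known high-dimensional limit this is all-or-nothing: the $n$ latent units all align with the data below a critical initialization scale, and are all trapped above it. We ask how many principal components the actual gradient flow learns in infinite time. We show that the transition has a window of width $\sqrt{n/p}$, where $p$ is the input dimension, in which the model converges to exact PCA with fewer than $n$ components. For fixed $n$, the number of learned components is asymptotically the number of negative eigenvalues of a shifted GOE matrix. For $1\ll n\ll p$, the learned fraction is the tail function of the semicircle law. For whitened data we also obtain Tracy–Widom and Gaussian fluctuation laws. The proofs rest on matrix monotonicity formulas that hold in every dimension and at all times.

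## 1 Introduction

A linear autoencoder with $n$ latent units is usually expected to learn the top $n$ principal components (Baldi and Hornik, 1989). Golikov, Gusev and Yarotsky (2026), cited below as GGY, found that this can fail when the weights are tied and the empirical covariance is singular. In their narrow-latent limit, the model aligns with the data below a critical initialization magnitude $\kappa_c$ and falls into the null space above it. All latent rows follow one scalar trajectory in that limit, so they share one fate. This suggests a question: *How many principal components does gradient flow learn, and how does this number pass from $n$ to $0$?*

Limits on compact time intervals cannot answer it. Near $\kappa_c$ the flow spends a diverging time near a degenerate saddle. Some directions then leave the saddle and undergo changes of order one. They remain coupled to the other directions, whose fate depends on vanishing margins. We control this interaction by exact inequalities, without following the escaping directions.

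**Our contributions.**

1. We prove two-sided bounds on the number $k$ of learned components, valid for every covariance and every dimension (Section 3).
2. Near $\kappa_c$, we identify $k$, up to $o(n)$, with the negative index of an explicit matrix built from the initialization. This gives a GOE law for fixed $n$ and a semicircle law throughout $1\ll n\ll p$. The limit laws depend on the data only through their rank (Section 4.1).
3. For whitened data and $n\ll p^{1/3}$, we show that $k$ is close to a GOE index in total variation (Section 4.2).

## 2 Problem statement

Let $S\succeq0$ be a nonzero $p\times p$ empirical covariance and $U\in\mathbb R^{n\times p}$ the weight matrix. The train loss and the isotropic population loss are
$$\widehat L(U)=\frac1{2p}\operatorname{Tr}\big[S(I-U^\top U)^2\big],\qquad L(U)=\frac1{2p}\operatorname{Tr}(I-U^\top U)^2 .$$
Gradient flow on $\widehat L$ with learning rate $p$ reads
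$$\dot U=-(G-2)US-HU,\qquad G=UU^\top,\quad H=USU^\top. \tag{1}$$
Scalars in matrix formulas denote multiples of the identity. The entries of $U(0)$ are i.i.d. $\mathcal N(0,\kappa/p)$, independent of $S$.

Let $P_0$ and $P_1$ project onto the kernel and the range of $S$, and put
$$M=UP_0U^\top,\qquad N=UP_1U^\top=G-M,\qquad W=M-2 .$$
We write $\lambda_-$ for the smallest nonzero eigenvalue of $S$, and $w=\dim\ker S/p$. For a symmetric matrix, $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\dots$ are its eigenvalues, and $n_\pm(\cdot)$ count the positive and negative ones. All matrix norms are operator norms, and $\{A,B\}=AB+BA$.

The flow always converges. Our object is
$$k=\operatorname{rank}\big(U(\infty)S\big).$$
Almost surely, the trained model acts on the span of the data as the orthogonal projector onto $k$ leading eigenvectors of $S$ (Lemma B.1). We therefore call $k$ the *number of learned components*.

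## 3 Exact bounds on the number of learned components (Appendix B)

Define
$$J=(G-2)^2(G+2)^{-1}-N,\qquad F(a)=\tfrac12\big(a-2-\log(a-1)\big).$$

**Theorem 3.1 (Arbitrary data).** *For every solution of (1), the following hold at every time $t$.*

1. *$k\ge n_-(J(t))$. Moreover, each $\lambda_i(J(t))_+$ is nonincreasing in $t$.*
2. *Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $G(t)$ with eigenvalues $a_1\ge\dots\ge a_n$. If $a_\ell>2$, then*
$$\sum_{i\le\ell}\Big[F(a_i)-\frac{v_i^\top H(t)v_i}{\lambda_-}\Big]\le\sum_{i\le n-k}\lambda_i(J(t))_+ . \tag{2}$$

Part 1 bounds $k$ from below. Part 2 bounds it from above, because the right side of (2) must contain enough terms.

**Proof sketch.** For every $S$, the matrix $J$ satisfies
$$\dot J=-\{H,J\}-12\,QHQ,\qquad Q=(G-2)(G+2)^{-1}. \tag{3}$$
This is a congruence flow with negative semidefinite forcing, so negative directions are never lost. For part 2, interaction with the lower eigenvalues of $G$ can only increase the left side of (2). We then evaluate that side at $t=\infty$. ∎

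We call the data *whitened* if $S$ is a multiple of $P_1$.

**Theorem 3.2 (Whitened data).** *Let the data be whitened and $n\le\operatorname{rank}S$. Almost surely, for every $c>0$,*
$$n_-\big(W-3c+c^3N^{-1}\big)\le k\le n-n_+\big(W-c-N/c\big),$$
*where $W$ and $N$ are evaluated at initialization.*

## 4 The critical window (Appendix C)

We let $p\to\infty$ and assume
$$w\to w_\infty\in(0,1),\qquad \frac{\|S\|}{\lambda_-}\le\Lambda,\qquad \liminf_{p\to\infty}\frac{\#\{i:\lambda_-\le\lambda_i(S)\le(1+\eta)\lambda_-\}}p>0\quad\forall\eta>0. \tag{4}$$
The last condition excludes outliers below the nonzero bulk. Whitened data with $w\to w_\infty\in(0,1)$ satisfy (4). So do $m$ standard Gaussian samples with $p/m\to\phi>1$, almost surely, by the Marchenko–Pastur law and the convergence of its edges (Bai and Yin, 1993).

The GGY threshold is the root $\kappa_c>2$ of $\kappa^2w^2=4(\kappa-1)$. We measure the distance to it by $x_p$, where
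$$\kappa_c=\frac2{1-\sqrt{1-w^2}},\qquad \vartheta=\kappa_c\sqrt{\frac{1+\kappa_cw}{1+w}},\qquad \kappa=\kappa_c+x_p\,\vartheta\sqrt{\frac np}. \tag{5}$$
The outcome is decided by the *discriminant*
$$K=M^2-4(G-1)=W^2-4N .$$
Let $\Gamma_{\rm GOE}$ be a symmetric $n\times n$ matrix with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. Define the semicircle tail
$$\tau(x)=\frac1{2\pi}\int_x^\infty\sqrt{(4-y^2)_+}\,dy .$$

### 4.1 General data

**Theorem 4.1 (Critical window).** *Assume (4), $n/p\to0$, $\kappa-\kappa_c\to0$ and $x_p\to x\in[-\infty,\infty]$. Then*
$$\frac{k-n_-(K(0))}{n}\xrightarrow{\ \mathbb P\ }0 .$$

1. *If $n$ is fixed and $x$ is finite, then $k$ converges in distribution to $n_-(x+\Gamma_{\rm GOE}/\sqrt n)$.*
2. *If $n\to\infty$, then*
$$\boxed{\ \frac kn\xrightarrow{\ \mathbb P\ }\tau(x)\ }$$
*Moreover, $\mathbb P(k=n)\to1$ if $x<-2$, and $\mathbb P(k=0)\to1$ if $x>2$.*

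Thus at $\kappa=\kappa_c$ a model with $1\ll n\ll p$ learns asymptotically half of its $n$ components.

**Corollary 4.2 (Final losses).** *Take Gaussian data with $p/m\to\phi>1$, let $n\to\infty$ and $n/p\to0$, and put $\lambda_+=(1+\sqrt\phi)^2$. If $\kappa-\kappa_c\to0$ and $x_p\to x$, then*
$$\frac pn\Big(L(U(\infty))-\frac12\Big)\xrightarrow{\mathbb P}-\frac{\tau(x)}2,\qquad \frac pn\Big(\widehat L(U(\infty))-\frac{\operatorname{Tr}S}{2p}\Big)\xrightarrow{\mathbb P}-\frac{\lambda_+\tau(x)}2 .$$
*If instead $\kappa$ is fixed, then with probability tending to one, $k=n$ when $\kappa<\lim\kappa_c$ and $k=0$ when $\kappa>\lim\kappa_c$.*

Taking $p\to\infty$ first gives the critical GGY trajectory for every $x$, and both scaled losses then tend to $0$ as $t\to\infty$. The large-time and large-dimension limits therefore do not commute inside the window. The discrepancy appears late: for bounded $x_p$, one still has $G\succ2$ at times of order $(p/n)^{1/4}$ (Lemma C.3).

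### 4.2 Whitened data

**Theorem 4.3 (Exact index).** *Let the data be whitened, with $w\to w_\infty\in(0,1)$. Suppose $n^3/p\to0$ and $x_p$ is bounded. Then $\mathbb P\big(k=n_-(K(0))\big)\to1$, and the total variation distance between $k$ and $n_-(x_p+\Gamma_{\rm GOE}/\sqrt n)$ tends to zero.*

When also $n\to\infty$, the GOE limit theorems transfer to $k$.

- At $x_p=-2-sn^{-2/3}$, the probability of learning all $n$ components tends to the GOE Tracy–Widom distribution function at $s$ (Tracy and Widom, 1996).
- At $x_p=0$, the variable $\pi(k-n/2)/\sqrt{\log n}$ is asymptotically standard normal (O'Rourke, 2010).

## 5 Discussion, limitations, and future work

**Partial PCA.** A phase of partial PCA lies between alignment and trapping. It is also present at large finite $\psi=p/n$. For Gaussian data and fixed $x_p=x$, applying Theorem 4.1 along a diagonal sequence gives
$$\lim_{\psi\to\infty}\ \limsup_{p\to\infty,\ n=\lfloor p/\psi\rfloor}\mathbb E\,\big|k/n-\tau(x)\big|=0 .$$

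**The critical experiment of GGY.** Their critical runs, with $n=1$, leave the limiting curve at late times, and they suggest finite-size perturbations as the cause. Theorem 4.1 makes this precise: asymptotically, half of the seeds learn the top component and half stay trapped forever. The sign of $K(0)$ determines which.

**Limitations and open problems.** For general data and growing $n$, we determine $k$ inside the window only up to $o(n)$. The limit of $k/n$ at fixed $\psi$ remains open, as does the effect of lower spectral outliers. We treat gradient flow only and report no numerical experiments.

## A Related works

### A.1 Tied autoencoders and trapping

**Prior work.** Equation (1) is the learning rule of Xu (1993). For positive definite covariance, its loss has no nonglobal minima (Yang, 1995). Bah et al. (2022) analyze the tied flow started from orthonormal rows. For deep untied networks, they prove convergence to a rank-$k$ optimum with $k$ undetermined.

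The closest work is GGY. The threshold $\kappa_c$, the null-space minima and the degenerate saddle are theirs. So is the exponentially tilted proxy trajectory that we use in Appendix C.1. Their convergence theorems hold on fixed time intervals.

**Our contribution.** We determine the rank learned by the finite-dimensional flow at $t=\infty$, including in the window where the scalar limit does not predict it.

### A.2 Inertia and random matrices in gradient flows

**Prior work.** Preservation of inertia by congruence flows is classical (Helmke and Moore, 1994). In a different factorized flow, Long (2026) relates the rank of the weights to the inertia of the terminal residual. A truncated semicircle law appears in the analysis of quadratic networks by Martin et al. (2026), where it comes from effective noise added to the teacher.

**Our contribution.** To our knowledge, identity (3) and the bounds of Section 3 are new. Our random matrix comes from the initialization alone, and its index selects among critical points with different losses.

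## B Proofs of the exact bounds (Section 3)

Dividing $S$ by $\lambda_-$ only rescales time. In Appendices B and C we therefore take $\lambda_-=1$, except in the proof of Corollary 4.2. Then $N\preceq H\preceq\|S\|N$ and $H_2:=US^2U^\top\succeq H$.

### B.1 Common identities and the limit point

Differentiating along (1) gives
$$\dot G=-2\{H,G-1\},\qquad \dot M=-\{H,M\},\qquad \dot H=-\{G-2,H_2\}-2H^2 . \tag{6}$$
Since $\frac d{dt}M^2=-HM^2-2MHM-M^2H$, we also have
$$\dot K=-2\{H,K\}+[M,[M,H]] . \tag{7}$$

We repeatedly use the following comparison. Suppose $\dot A=-\{B,A\}-D$, with $A,B$ symmetric and $D\succeq0$. Let $\dot\Phi=-B\Phi$ and $\Phi(s)=I$. Differentiating $\Phi^{-1}A\Phi^{-\top}$ gives
$$A(t)\preceq\Phi(t)A(s)\Phi(t)^\top\qquad(t\ge s), \tag{8}$$
with equality if $D=0$. The matrix $\Phi$ is invertible, so $n_-(A)$ is nondecreasing. If $B\succeq0$, then $\|\Phi\|\le1$. In particular, $\|G-1\|$ is nonincreasing.

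We use two standard facts about gradient flows of real analytic functions. A bounded trajectory converges to a critical point (Łojasiewicz's theorem; see Absil et al., 2005). The initial points attracted to critical points with a negative Hessian direction form a null set (see Bah et al., 2022, Section 6).

**Lemma B.1 (Limit point).** *The flow converges. After a rotation of the latent space, $k$ rows of $U(\infty)$ are orthonormal eigenvectors of $S$ with positive eigenvalues, and the other rows lie in $\ker S$.*

*For almost every $U(0)$, these $k$ eigenvectors are leading ones and, if $k<\operatorname{rank}S$, the Gram matrix of the other rows is $\succeq2$.*

*Proof.* The trajectory is bounded, so it converges to a critical point. There $\{H,M\}=\{H,G-1\}=0$. In an eigenbasis of $H\succeq0$, this gives $HM=H(G-1)=0$.

Let $\mathcal L=\operatorname{ran}H=\operatorname{ran}N$, which has dimension $k$. On $\mathcal L$ we have $M=0$ and $G=N=1$. On $\mathcal L^\perp$ we have $N=0$ and $G=M$. For the rows indexed by $\mathcal L$, stationarity in (1) reads $US=HU$. Diagonalizing $H$ proves the first claim.

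For the second claim, use $2p\widehat L=\operatorname{Tr}S+\operatorname{Tr}[(G-2)H]$. Let $e$ be a unit eigenvector of $S$ with eigenvalue $s_e>0$, orthogonal to the learned rows.

- Rotating a learned row with eigenvalue $s$ towards $e$ by an angle $\theta$ changes $2p\widehat L$ by $(s-s_e)\sin^2\theta$.
- If $v\in\mathcal L^\perp$ is a unit vector with $Gv=av$, adding $\theta ve^\top$ to $U$ changes $2p\widehat L$ by $s_e\theta^2(a-2+\theta^2)$.

So $s<s_e$ or $a<2$ gives a negative Hessian direction. ∎

### B.2 Proof of Theorem 3.1

**Part 1.** Put $R=(G+2)^{-1}$. Then $J=M-6+16R$ and $Q=1-4R$. By (6),
$$\dot R=2R\{H,R^{-1}-3\}R=2\{H,R\}-12RHR .$$
Therefore
$$\dot J+\{H,J\}=-12H+48\{H,R\}-192RHR=-12\,QHQ,$$
which is (3). By (8), $J(t)\preceq\Phi J(s)_+\Phi^\top$ with $\|\Phi\|\le1$. Hence each $\lambda_i(J)_+$ is nonincreasing.

Fix $s$ and let $j=n_-(J(s))$. For small $\epsilon>0$, the matrix $J+\epsilon M$ has $j$ negative eigenvalues at time $s$. By (6) it obeys the same equation (3), so it has at least $j$ nonpositive eigenvalues at $t=\infty$. There it equals $-2/3$ on $\mathcal L$. On $\mathcal L^\perp$ it equals $(G-2)^2(G+2)^{-1}+\epsilon G\succ0$. Thus $j\le k$.

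**Part 2.** The matrix $G(t)$ is real analytic in $t$. By Rellich's theorem it has analytic eigenvalues $a_i(t)$ and analytic orthonormal eigenvectors $v_i(t)$, which are now not ordered. Put $H_{ij}=v_i^\top Hv_j$, $h_i=H_{ii}$ and $\omega_{ji}=v_j^\top\dot v_i=-\omega_{ij}$. From (6),
$$\dot a_i=-4(a_i-1)h_i,\qquad (a_i-a_j)\,\omega_{ji}=-2(a_i+a_j-2)H_{ij}\quad(j\ne i). \tag{9}$$
Suppose $a_i>2$. Then $\frac d{dt}F(a_i)=-2(a_i-2)h_i$. Since $H_2\succeq H$,
$$\dot h_i\le-2(a_i-2)h_i+2\sum_{j\ne i}\omega_{ji}H_{ij}.$$

Take the labels of the $\ell$ largest eigenvalues, breaking ties by label, and let $\mathcal I(t)$ consist of those with $a_i>2$. This set is locally constant outside a discrete set of times. Define
$$\mathcal E=\sum_{i\in\mathcal I}\big(F(a_i)-h_i\big).$$

Away from the exceptional times, the terms with $i,j\in\mathcal I$ cancel by antisymmetry, so
$$\dot{\mathcal E}\ge-2\sum_{i\in\mathcal I,\ j\notin\mathcal I}\omega_{ji}H_{ij}\ge0 .$$
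For the last inequality, note that $a_j\le a_i$ and $a_i+a_j>2$. By (9), $\omega_{ji}H_{ij}\le0$ if $a_j<a_i$, and $H_{ij}=0$ if $a_j=a_i$.

At an exceptional time, $\mathcal E$ cannot jump down. A label whose eigenvalue reaches $2$ leaves $\mathcal I$, which removes the term $-h_i\le0$. No eigenvalue crosses $2$ upwards. Among labels sharing a value $a>2$, the number selected is unchanged, and by (9) those selected just afterwards have the smallest $h_i$.

By (9), the analytic basis also diagonalizes the compression of $H$ to each eigenspace of $G$ with $a>2$. By Ky Fan's principle, $\mathcal E(t+)$ is therefore at least the left side of (2), for any ordered eigenbasis at time $t$.

Finally, $\log(1+y)\ge2y/(2+y)$ for $y\ge0$ gives $F(a)\le(a-2)^2/(a+2)$ for $a\ge2$. Hence
$$\mathcal E(t+)\le\sum_{a_i(\infty)>2}F(a_i(\infty))\le\sum_{i\le n-k}\lambda_i(J(\infty))_+\le\sum_{i\le n-k}\lambda_i(J(t))_+ .\qquad∎$$

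### B.3 Proof of Theorem 3.2

Here $H=N$, so
$$\dot W=-\{N,W+2\},\qquad \dot N=-\{W+2N,N\}.$$
The matrix $N(0)$ is almost surely invertible, and $N$ stays invertible by (8). Let $c$ evolve from its given value by $\dot c=-2(1+c)c^2$. Then $c>0$, $c\to0$ and $\int_0^\infty c^2\,dt<\infty$.

**Upper bound.** Put $A=c^2-cW+N$ and $Z=W-2c$, so that $N=A+cZ+c^2$. Then
$$\dot A=-\dot cZ-\{N,(1+c)Z+2A\}=-\{2N+(1+c)Z,\,A\}-2c(1+c)Z^2 .$$
By (8), $n_-(A)$ is nondecreasing. On any subspace where $A$ is negative definite, $W$ is positive definite. So $M(\infty)$ has at least $n_-(A(0))$ eigenvalues $\ge2$. It vanishes on $\mathcal L$, hence $n-k\ge n_-(A(0))$.

**Lower bound.** Put $B=W-3c+c^3N^{-1}$. Use $\frac d{dt}N^{-1}=\{W,N^{-1}\}+4$ and substitute $W=B+3c-c^3N^{-1}$. This gives
$$\dot B=\{c^3N^{-1}-N,\,B\}+\chi(N),\qquad \chi(y)=-\Big(4y+\frac{2c^6}{y^2}-6c^2\Big)-\frac{6c\,(y-c^2)^2}y .$$
The AM–GM inequality gives $\chi\le0$, and clearly $\chi(y)\le6c^2-4y$.

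Let $\mu$ be an analytic eigenvalue of $B$ with unit eigenvector $v$. While $-2\le\mu<0$,
$$\dot\mu\le2|\mu|\,v^\top Nv+\frac{|\mu|}2\,v^\top(6c^2-4N)v=3c^2|\mu| .$$
Negative eigenvalues therefore stay bounded away from zero. Since $W\preceq B+3c$, the matrix $M(\infty)$ has at least $n_-(B(0))$ eigenvalues below $2$. If $k=n$ there is nothing to prove. Otherwise $k<\operatorname{rank}S$, and by Lemma B.1 there are almost surely exactly $k$ such eigenvalues. ∎

### B.4 A dimension-free trapping criterion

**Lemma B.2.** *Given $\Lambda$ and $C_1$, there is $\epsilon_0>0$ with the following property. Suppose $\|S\|\le\Lambda$, and at some time $2+\mu\preceq G\preceq C_1$ and $\|N\|\le\epsilon_0^2\mu^2$ for some $\mu>0$. Then $k=0$.*

*Proof.* Call that time $0$, and put $X=UP_1$ and $D=G(0)-2$. The equation $\dot X=-DXS$ has solution operator
$$X\mapsto\frac1{2\pi i}\oint e^{-tzD}X(z-S)^{-1}dz,$$
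where the contour runs at distance $1/2$ from $[1,\Lambda]$. This operator has norm at most $C_2e^{-\mu t/2}$, with $C_2=C_2(\Lambda)\ge1$.

As long as $\|X(t)\|\le2C_2\epsilon_0\mu e^{-\mu t/4}$, equation (6) gives $\|G(t)-G(0)\|+\|H(t)\|\le C\epsilon_0^2\mu$. Duhamel's formula for (1) and Gronwall's inequality then give
$$\|X(t)\|\le C_2\epsilon_0\mu\exp\big(-\mu t/2+C'\epsilon_0^2\mu t\big).$$
For small $\epsilon_0$ this improves the assumed bound, which therefore holds for all $t$. Thus $X\to0$. ∎

## C Proofs for the critical window (Section 4)

The nonzero spectrum of $S$ lies in $[1,\Lambda]$. Write $\operatorname{tr}=p^{-1}\operatorname{Tr}$ and $U_0=U(0)$. We first consider deterministic sequences, with arbitrary $n$, for which
$$\sup_s\big\|U_0\mathbf 1_{S\le s}U_0^\top-\kappa_c\operatorname{tr}\mathbf 1_{S\le s}\big\|\le\delta,\qquad 0<\delta\to0. \tag{10}$$
Put $K_*=K(0)/(\kappa_c-1)$. By the equation for $\kappa_c$, we have $\|K_*\|=O(\delta)$.

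**Main theorem.**

**Theorem C.1.** *Assume (4) and (10). For every $\eta>0$ and all large $p$,*
$$n_-(K_*+\eta\delta)\le k\le n_-(K_*-\eta\delta)+\eta n,$$
*and $k=0$ if $K_*\succeq\eta\delta$. Moreover, $\lambda_1(J(\infty))_+=O(\delta)$.*

**Proof plan.** We follow the critical scalar trajectory almost up to time $\delta^{-1/2}$. A matrix Riccati equation then carries the flow to a time of order $\delta^{-1/2}$. At that time $G$ is approximately an increasing function of $K_*$, so the two bounds of Theorem 3.1 match. Random matrix theory enters only afterwards.

### C.1 Approach to the saddle

**Lemma C.2.** *Fix $\gamma\in(0,1/6)$ and $\eta>0$. At time $t_1=\delta^{\gamma-1/2}$, for large $p$,*
$$K=K_*+o(\delta),\qquad t_1W=1+o(1),\qquad \|U\mathbf 1_{S>1+\eta}\|\le t_1^{-1-\eta/2}.$$

*Proof.* **Step 1: the scalar trajectory.** Let $\bar s(q)=\operatorname{tr}(Se^{-qS})/\operatorname{tr}(P_1e^{-qS})\in[1,\Lambda]$. Define scalars by
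$$r=c^2\bar s(q),\quad a=1+(1+c)^2,\quad \dot c=-2(1+c)r,\quad \dot q=2(a-2),\quad \dot\zeta=-r\zeta,$$
with $c(0)=c_0=\sqrt{\kappa_c-1}-1$, $q(0)=0$ and $\zeta(0)=1$. The equation for $\kappa_c$ gives $\kappa_cw=2(1+c_0)$ and $\kappa_c(1-w)=c_0^2$.

Both $c^2$ and $\kappa_c\zeta^2\operatorname{tr}(P_1e^{-qS})$ have logarithmic derivative $-4c(1+c)\bar s$. They agree at $t=0$, so they coincide. Hence
$$r=\kappa_c\zeta^2\operatorname{tr}(Se^{-qS}).$$
From $(1/c)'=2(1+c)\bar s$ we get $c\asymp(1+t)^{-1}$, $r\asymp(1+t)^{-2}$ and $q\asymp\log(1+t)$.

Write $\varepsilon_t$ for any uniformly bounded quantity with $\lim_{T\to\infty}\limsup_p\sup_{t\ge T}|\varepsilon_t|=0$. Consider the probability weights proportional to $e^{-qs}$ on the nonzero eigenvalues $s$ of $S$. By (4), for each $\theta>0$ they give mass at most $C_\theta e^{-\theta q}$ to $s>1+2\theta$. Thus $\bar s=1+\varepsilon_t$, and
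$$2tc,\qquad 4t^2r,\qquad \frac q{2\log(1+t)},\qquad \frac{\operatorname{tr}(S^3e^{-qS})}{\operatorname{tr}(Se^{-qS})}\qquad\text{are all }1+\varepsilon_t. \tag{11}$$
In particular, $e^{-q}\le C(1+t)r$.

**Step 2: deviation from this trajectory.** Put $\tilde G=G-a$ and $\tilde H=H-r$, and let
$$g(t)=\int_0^t\|\tilde G\|,\qquad h(t)=\int_0^t\|\tilde H\| .$$
We work on the maximal initial subinterval of $[0,t_1]$ on which $g+h\le\delta^\gamma$. Writing $U=\zeta Ye^{-qS/2}$ turns (1) into
$$\dot Y=-\tilde GYS-\tilde HY,\qquad Y(0)=U_0 .$$
Also $H=(Y\Theta)(Y\Theta)^\top$, where $\Theta=\zeta S^{1/2}e^{-qS/2}$.

Summation by parts in (10) gives, for $j\ge1$,
$$\big\|U_0S^je^{-qS}U_0^\top-\kappa_c\operatorname{tr}(S^je^{-qS})\big\|\le6\delta\Lambda^je^{-q}\le C\Lambda^j\delta(1+t)r .$$
Since $\delta(1+t)=o(1)$, both $\|U_0\Theta\|$ and $\|U_0S\Theta\|$ are at most $(1+\varepsilon_t)\sqrt r$. Also $\|U_0S^j\Theta\|\le2\Lambda^j\sqrt r$ for all $j$.

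Expand $Y$ in its Picard series and multiply on the right by $\Theta(t)$. The first-order term has norm at most $g\|U_0S\Theta\|+h\|U_0\Theta\|$. The term of order $j$ has norm at most $2\sqrt r\,(\Lambda g+h)^j/j!$. So $\|(Y-U_0)\Theta\|\le(1+\varepsilon_t)\sqrt r\,(g+h)$, and
$$\dot h\le(2+\varepsilon_t)\,r\,(g+h)+C\delta(1+t)r. \tag{12}$$

The matrix $E=(G-1)/(a-1)$ obeys $\dot E=-2\{\tilde H,E\}$, so $\|E-1\|\le(1+\delta)e^{4h}-1$. The matrix $M/(2+2c)$ obeys the same equation without the factor $2$. Therefore
$$\dot g\le(4+\varepsilon_t)h+C\delta,\qquad \|W-2c\|\le C(h+\delta). \tag{13}$$

**Step 3: polynomial growth.** By (11)–(13), there is a fixed $T_0$ such that, for $t\ge T_0$ and large $p$,
$$\dot g\le(4+\gamma)h+C\delta,\qquad \dot h\le\Big(\frac12+\frac\gamma8\Big)\frac{g+h}{t^2}+C\delta .$$
On $[0,T_0]$, Gronwall's inequality gives $g+h=O(\delta)$. If $T_0$ and then $D$ are large enough, the pair $(2D\delta t^{2+\gamma},\,D\delta t^{1+\gamma})$ is a supersolution of this cooperative system. Hence
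$$g\le C\delta(1+t)^{2+\gamma},\qquad h\le C\delta(1+t)^{1+\gamma}.$$
Since $\delta t_1^{2+\gamma}=\delta^{3\gamma/2+\gamma^2}=o(\delta^\gamma)$, these bounds hold on all of $[0,t_1]$.

**Step 4: conclusions.** Equations (11) and (13) give $t_1W=1+o(1)$. The bound $\|U\mathbf 1_{S>1+\eta}\|\le\|U_0\|e^{\Lambda g+h}e^{-q(1+\eta)/2}$ and (11) give the third claim.

By (7), the matrix $\hat K=K/(a-1)$ satisfies
$$\Big\|\frac d{dt}\hat K\Big\|\le4\|\tilde H\|\|\hat K\|+4\|W-2c\|^2\|H\|\le4\dot h\,\|\hat K\|+C\delta^2(1+t)^{2\gamma}.$$
Here $\hat K(0)=K_*$, $h(t_1)\to0$, $a(t_1)\to2$ and $\delta^2t_1^{1+2\gamma}\le\delta^{3/2}$. This gives the first claim. ∎

### C.2 The Riccati stage

Let
$$f(y)=\sqrt y\coth\sqrt y=1+2\sum_{j\ge1}\frac y{y+j^2\pi^2}.$$
This is an increasing homeomorphism from $(-\pi^2,\infty)$ onto $\mathbb R$, and $f(-1)=\cot1>0.64$.

**Lemma C.3.** *Fix $T>0$, put $t_*=T\delta^{-1/2}$, and suppose $t_*^2K_*\succeq-1$. At time $t_*$,*
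$$K=K_*+o(\delta),\qquad t_*W=f(t_*^2K_*)+o(1),\qquad N=O(\delta),\qquad H=N+o(\delta).$$

*Proof.* The matrix $W_*(t)=f(t^2K_*)/t$ solves $\dot W_*=K_*-W_*^2$. It satisfies $0.64\preceq tW_*\preceq C$ on $(0,t_*]$. Put $\Delta=W-W_*$ and $y=t\|\Delta\|$.

Fix a small $\eta>0$. We choose $\gamma$ below, and the constants $C,C_3$ in this proof depend on neither. By Lemma C.2, $y(t_1)=o(1)$. Work on the maximal initial subinterval of $[t_1,t_*]$ on which $y\le1/10$ and $\|K-K_*\|\le\delta$.

On this interval $\delta\le T^2/t^2$ and $4N=W^2-K$, so
$$\|W\|+\|G-2\|\le C/t,\qquad \|K\|+\|N\|+\|H\|\le C/t^2 .$$
By (7), $\|\dot K\|\le Ct^{-4}$. Since $t_1^{-3}=o(\delta)$, we get $K=K_*+o(\delta)$ throughout.

By (1), the norm of $U\mathbf 1_{S>1+\eta}$ grows by at most a factor $(t/t_1)^{C_3}$. Since $t_1\ge\delta^{-1/3}$,
$$t\,\|U\mathbf 1_{S>1+\eta}\|\le\delta^{\eta/6}(T\delta^{-\gamma})^{C_3+1}.$$
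Choose $\gamma<\eta/(6C_3+6)$, so that this tends to zero. Then
$$\|H-N\|\le\eta\|N\|+\Lambda\|U\mathbf 1_{S>1+\eta}\|^2\le C\eta/t^2 .$$

Now (6) gives $\dot W=-4H-\{H,W\}=K_*-W^2+O(\eta/t^2)$. Hence
$$\dot\Delta=-\{W_*,\Delta\}-\Delta^2+O(\eta/t^2).$$
In the sense of upper right derivatives,
$$t\dot y\le y-1.28\,y+y^2+C\eta\le-0.18\,y+C\eta .$$
So $y\le C\eta+o(1)$, and for small $\eta$ the interval extends to $t_*$. The time $t_*$ does not depend on $\eta$, and $\eta$ is arbitrary. ∎

### C.3 Proof of Theorem C.1

Since $\|K_*\|=O(\delta)$, Lemma C.3 applies with a small fixed $T$. At time $t_*$ it gives $t_*(G-2)=f(t_*^2K_*)+o(1)$, so $G\succ2$. Both $F(G)$ and $(G-2)^2(G+2)^{-1}$ equal $W^2/4+O(\delta^{3/2})$. Hence
$$J=\tfrac14K_*+o(\delta),\qquad F(G)-H=\tfrac14K_*+o(\delta). \tag{14}$$
Theorem 3.1(1) now gives the lower bound on $k$ and the bound on $J(\infty)$.

For the upper bound, we apply $f^{-1}$. By polynomial approximation, a continuous function is uniformly continuous in operator norm on bounded sets of symmetric matrices, independently of their size. Thus
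$$t_*^2K_*=f^{-1}\big(t_*(G-2)\big)+o(1).$$
Let $v_i$ be ordered eigenvectors of $G(t_*)$. Since $f^{-1}$ is increasing, Weyl's inequality gives $v_i^\top K_*v_i=\lambda_i(K_*)+o(\delta)$, uniformly in $i$. Insert this and (14) into (2), with $\ell=n_+(K_*)$:
$$\sum_{i\le n}\lambda_i(K_*)_+\le\sum_{i\le n-k}\lambda_i(K_*)_++o(n\delta).$$
So only $o(n)$ of the $k$ smallest eigenvalues of $K_*$ can be $\ge\eta\delta$. This is the upper bound.

Finally, suppose $K_*\succeq\eta\delta$. Then Lemma C.3 applies for every fixed $T$. For $y\ge0$ we have $f(y)\ge\sqrt y$ and $f(y)^2-y=y/\sinh^2\sqrt y\le1$. At time $t_*$ this gives
$$G-2\succeq\tfrac12\sqrt{\eta\delta},\qquad 4\|N\|=\|W^2-K\|\le\delta/T^2+o(\delta).$$
For large $T$, Lemma B.2 gives $k=0$. ∎

### C.4 Gaussian initialization

**Proof of Theorem 4.1.** Condition on $S$ and work in an eigenbasis with increasing eigenvalues. Then $U_0=\sqrt{\kappa/p}\,Z$, where $Z$ has independent standard Gaussian columns $z_j$.

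The partial sums of $z_jz_j^\top-1$ form a martingale, and $\mathbb E\|ZZ^\top-p\|\le C\sqrt{np}$. By Doob's inequality, (10) holds with probability at least $1-C/b$ for
$$\delta=|\kappa-\kappa_c|+b\kappa\sqrt{n/p}.$$
We fix $b$ and let it tend to infinity at the end. Theorem C.1 holds for every sequence satisfying (10), so it holds uniformly on this event.

Split $Z$ into the blocks $Z_0,Z_1$ belonging to $P_0,P_1$. They have $d_0=wp$ and $d_1=(1-w)p$ columns. Put
$$\Gamma_i=\frac{Z_iZ_i^\top-d_i}{\sqrt{d_i}},\qquad \Gamma=\frac{\sqrt{\kappa_cw}\,\Gamma_0-\Gamma_1}{\sqrt{1+\kappa_cw}} .$$
Then $M(0)=\kappa w+\kappa\sqrt{w/p}\,\Gamma_0$, and similarly for $N(0)$. Expand $K(0)$, using $\kappa_cw-2=2\sqrt{\kappa_c(1-w)}$ and $\kappa_cw^2-2=2\sqrt{1-w^2}$:
$$K(0)=4\sqrt{1-w^2}\;\vartheta\sqrt{\frac np}\,\Big(x_p+\frac\Gamma{\sqrt n}\Big)+O(\delta^2). \tag{15}$$

If $x=\pm\infty$, then $K(0)/\delta$ approaches a nonzero scalar of the same sign. Theorem C.1 gives $k=0$ or $k=n$, respectively.

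If $x$ is finite, then $\delta\asymp\sqrt{n/p}$. For each $\eta>0$, with probability tending to one,
$$n_-\big(x+\eta+\Gamma/\sqrt n\big)\le k\le n_-\big(x-\eta+\Gamma/\sqrt n\big)+\eta n, \tag{16}$$
and $k=0$ if $x+\Gamma/\sqrt n\succeq\eta$. By (15), $n_-(K(0))$ obeys the same bounds.

For fixed $n$, the central limit theorem gives $\Gamma\Rightarrow\Gamma_{\rm GOE}$. The limit almost surely has no eigenvalue at $-x\sqrt n$. Letting $\eta\downarrow0$ in (16) proves part 1.

For $n\to\infty$, the spectral law of each $\Gamma_i/\sqrt n$ tends to the semicircle law (Bai and Yin, 1988). Its norm tends to $2$, because the singular values of $Z_i$ lie in $\sqrt{d_i}\pm(\sqrt n+u)$ with probability at least $1-2e^{-u^2/2}$.

Independent orthogonally invariant matrices with these two properties are strongly asymptotically free: traces and norms of polynomials in them converge to those of free semicircular variables (Collins and Male, 2014). We apply this along almost surely convergent subsequences. It follows that $\Gamma/\sqrt n$ has a semicircular limit and norm tending to $2$. Now (16) and the criterion for $k=0$ prove part 2.

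In both cases the two sides of (16), divided by $n$, merge as $p\to\infty$ and then $\eta\downarrow0$. Every sequence has a subsequence on which $n$ is constant or diverges, so $(k-n_-(K(0)))/n\to0$ in probability. ∎

**Proof of Corollary 4.2.** At $t=\infty$, the scaled population loss is $n^{-1}\sum_ia_i(a_i/2-1)$. The $k$ learned eigenvalues of $G(\infty)$ equal $1$. The others are $2+O(\sqrt\delta)$, by the last claim of Theorem C.1. The scaled train loss is $-(2n)^{-1}\sum_{i\le k}\lambda_i(S)$, by Lemma B.1. Since $n=o(p)$, the top $n$ eigenvalues of $S$ tend to $\lambda_+$. Theorem 4.1 gives both limits.

For fixed $\kappa$, GGY (Section 4.3 and its appendix) prove that $\|G(t)-a(t)\|$ and $\|H(t)-r(t)\|$ tend to zero in probability at each fixed $t$, for deterministic scalars $a,r$. As $t\to\infty$, these satisfy $(a,r)\to(1,\lambda_+)$ below the threshold, and $(a,r)\to(a_*,0)$ with $a_*>2$ above it.

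Take a large fixed $t$. In the first case, $N\succeq H/\|S\|$ gives $J(t)\prec0$, so $k=n$ by Theorem 3.1. In the second, $N\preceq H/\lambda_-$ and Lemma B.2 give $k=0$. ∎

**Proof of Theorem 4.3.** Apply Theorem 3.2 with $c=c_0$. At initialization, $W=2c_0+O(\delta)$ and $N=c_0^2+O(\delta)$. Both matrices in that theorem therefore equal
$$(W-2c_0)-\frac{N-c_0^2}{c_0}+O(\delta^2)=\frac{K(0)}{4c_0}+O(\delta^2).$$
By (15),
$$k=n_-(K(0))=n_-\big(x_p+\Gamma/\sqrt n\big),$$
unless $\Gamma/\sqrt n$ has an eigenvalue within $O(\sqrt{n/p})$ of $-x_p$.

Since $n^3/p\to0$, each $\Gamma_i$ is within $o(1)$ of $\Gamma_{\rm GOE}$ in total variation (Jiang and Li, 2015; Bubeck et al., 2016). The two are independent, so the same holds for $\Gamma$. The expected number of eigenvalues of $\Gamma_{\rm GOE}/\sqrt n$ in an interval of length $u$ is at most $Cnu$ (Aizenman et al., 2017). The exceptional event thus has probability $O(\sqrt{n^3/p})+o(1)\to0$. Letting $b\to\infty$ completes the proof. ∎
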